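# Bayesian Classification by Voronoi Partitions that Follow Contours

Claude

*Autonomous unpublished manuscript*

## Abstract

Coram proposed random Voronoi partitions as priors for binary regression, in the hope that their cells would stretch along level sets and ignore irrelevant directions. The extent to which this happens is determined here. It is shown that one Voronoi partition can follow all the contours of a function at once. In particular, nearest-neighbor interpolation at $k$ well-chosen nodes approximates a $C^2$ function of $d$ variables to order $k^{-2/(d+1)}$, instead of $k^{-1/d}$.

With freely placed seeds, the posterior is found to be adaptively minimax, up to a logarithm, over a scale of classes defined by smoothness along and across contours. For Lipschitz functions of $s$ unknown linear combinations of the covariates, with contours of bounded curvature, the rate is $n^{-2/(s+5)}$.

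With $k$ seeds chosen among the $n$ observed covariates, every selection rule is subject to a resolution limit of $(nk)^{-1/(2d)}$. This yields the exact rate exponent of the prior that Coram implemented. On the class just described, with $s=d$, that prior is minimax if and only if $d\le3$. For $d\ge3$ its rate is $n^{-1/(d+1)}$ at every nonconstant $C^2$ function, even a linear one. These statements also hold up to logarithms.

# Chapter 1. Introduction

In binary regression one observes independent pairs $(X_i,Y_i)$, $i\le n$, where $Y_i$ is Bernoulli$(f_0(X_i))$ given $X_i$, and the task is to recover $f_0$. Throughout, the covariates lie in $Q=[0,1]^d$, $d\ge2$, and have a density between $1/L$ and $L$ for some $L\ge4$. The norm $\|\cdot\|$ is that of $L^2(Q)$.

The case for partition priors made by Coram [4, §1.4] is geometric. A cell may extend a long way in directions where $f_0$ changes little, so it can pool more observations than a round neighborhood with the same bias. Irrelevant covariates and smooth level sets are named as sources of such a gain, and Voronoi partitions are offered as the means [4, Chapter 7]. The theory in that thesis, however, concerns consistency in one dimension. This paper settles whether the gain is real.

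## 1.1 An Example

Here is the heuristic. Suppose $f_0$ is Lipschitz and its contours have bounded curvature. On a plate of thickness $\delta$ and radius $\sqrt\delta$, tangent to a contour, $f_0$ varies by $O(\delta)$. About $k=\delta^{-(d+1)/2}$ such plates fill $Q$. Balancing $\delta^2$ against $k/n$ gives the rate $n^{-2/(d+5)}$, whereas round cells give $n^{-1/(d+2)}$.

It is not clear that Voronoi cells can take these shapes, since each face must bisect the segment between two seeds. A closely spaced string of seeds, crossing the contours at right angles, does produce a stack of plates. But such strings converge and diverge, so keeping them evenly spaced means starting and stopping them. Each loose end creates a thick cell, and these cells would dominate the squared error. The construction below merges the ends into other strings.

## 1.2 Two Nonparametric Priors

Let $\kappa$ be a distribution on the positive integers with
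$$e^{-C_0k\log(k+1)}\le\kappa(k)\le C_0e^{-k/C_0}$$
for some $C_0$. Geometric distributions qualify, as do Poisson distributions conditioned to be positive.

- **Free seeds, $\pi$.** Draw $K\sim\kappa$. Then draw $K$ independent uniform seeds from the ball $B(0,\sqrt d+2)$.
- **Data seeds, $\pi^*$.** Draw $K\sim\kappa$ conditioned on $K\le n$. Then take a uniformly chosen $K$-element subset of $\{X_1,\dots,X_n\}$ as seeds.

In both cases each point goes to its nearest seed, with ties going to the first listed, and $f$ takes independent $U(0,1)$ values on the cells. The first prior is the Poisson-process proposal of [4, Chapter 7], on a bounded window. The second is the prior called $\pi^*$ there. We follow its verbal definition; the posterior weight displayed in the thesis omits a factor $\binom nk^{-1}$.

## 1.3 Functions with Smooth Contours

Fix $0<\alpha\le1\le\beta\le2$ and $1\le s\le d$. For a Borel vector field $v$ on $\mathbb R^s$ with $|v|\le1$, put
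$$\Delta(x,y)=|v(x)\cdot(y-x)|+|y-x|^\beta .$$
Where $|v(x)|=1$, the set $\{y:\Delta(x,y)\le\delta\}$ is a plate of thickness about $\delta$ and radius about $\delta^{1/\beta}$. Call $v$ a *contour field* if, for all $x,y$,
$$|v(y)-v(x)|\le L\,\Delta(x,y)^{1-1/\beta}.\tag{1.1}$$

**Definition.** The class $\mathcal F_s(\alpha,\beta)$ consists of the functions $f_0(x)=g(Px)$ with the following properties. The $s\times d$ matrix $P$ has orthonormal rows, and $g:\mathbb R^s\to[1/L,1-1/L]$ is Borel. For some contour field and all $\delta>0$,
$$W_\delta(x):=\sup\{|g(y)-g(Px)|:\Delta(Px,y)\le\delta\}\qquad\text{satisfies}\qquad\|W_\delta\|\le L\delta^\alpha .$$

Thus $\beta$ measures the smoothness of the contours, and $\alpha$ the smoothness across them. For suitable $L$, the class contains $g=\varphi\circ u$ whenever $\varphi$ is $\alpha$-Hölder with values in $[1/L,1-1/L]$ and $u$ is of either kind below.

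1. *The gradient of $u$ is bounded and $(\beta-1)$-Hölder.* Take $v$ to be a constant multiple of $\nabla u$. Critical points are allowed.

2. *The function $u$ is only Lipschitz, but each of its contours is smooth.* Precisely, $\beta>1$, and at each $x$ there is a unit vector $v(x)$ such that $u(y)-u(x)$ has the strict sign of $v(x)\cdot(y-x)$ whenever $|v(x)\cdot(y-x)|>M|y-x|^\beta$. For $\beta=2$ this says that a ball of radius $1/(2M)$ rolls on each side of every contour.

To check the second case, write $\Delta=\Delta(x,y)$ and $w=v(y)-v(x)$. Suppose $|w|>2(1+4M)\Delta^{1-1/\beta}$, and put $z^\pm=y\pm\Delta^{1/\beta}w/|w|$. Since $v(y)\cdot w=-v(x)\cdot w=|w|^2/2$, the sign condition gives $u(y)<u(z^+)<u(x)<u(z^-)<u(y)$, which is impossible. So (1.1) holds. Next, for small $\Delta$ the values of $u$ at $y\pm(2+4M)\Delta\,v(x)$ bracket $u(x)$, whence $|u(y)-u(x)|\le C\Delta$. For other $\Delta$ this follows from the Lipschitz bound.

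Jumps are also allowed. If $\varphi$ has bounded variation and $u(PX_1)$ has a bounded density, the definition holds with $\alpha=1/2$.

## 1.4 Main Results

Write
$$\varepsilon_n(D)=n^{-\alpha/(2\alpha+D)},\qquad D_s=1+\frac{s-1}{\beta},\qquad D^*=\max\{D_d,\ d-\alpha\}.$$
Unless indicated otherwise, positive constants $c,C$ depend only on $d,L,\alpha,\beta,\kappa$, and $n$ is sufficiently large.

**Theorem 1 (free seeds).** For every $s,\alpha,\beta$ and every $f_0\in\mathcal F_s(\alpha,\beta)$,
$$\mathbb E\,\pi\big(\|f-f_0\|>C\varepsilon_n(D_s)\log n\mid\text{data}\big)\le C/n .$$
Conversely, for every estimator $\tilde f$, randomized or not, some $f_0\in\mathcal F_s(\alpha,\beta)$ has $\mathbb P(\|\tilde f-f_0\|\ge c\,\varepsilon_n(D_s))\ge1/8$.

The prior does not depend on $\alpha,\beta,s,P$ or $v$.

**Theorem 2 (data seeds).**

(a) For every $f_0\in\mathcal F_d(\alpha,\beta)$,
$$\mathbb E\,\pi^*\big(\|f-f_0\|>\varepsilon_n(D^*)\log^2n\mid\text{data}\big)\le C/n .$$

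(b) The exponent cannot be improved:
$$\sup_{f_0\in\mathcal F_d(\alpha,\beta)}\mathbb E\,\pi^*\big(\|f-f_0\|>\varepsilon_n(D^*)/\log^{2}n\mid\text{data}\big)\ge1/8 .$$
Hence $\pi^*$ attains the minimax exponent if and only if $(d-1)(1-1/\beta)\le\alpha$.

(c) Let $d\ge3$, and let $f_0:Q\to(0,1)$ be any nonconstant $C^2$ function. The posterior probability that
$$n^{-1/(d+1)}/\log^{2}n\ \le\ \|f-f_0\|\ \le\ n^{-1/(d+1)}\log^2n$$
tends to one in probability.

By Jensen's inequality, the upper bounds also hold for the root mean squared error of the posterior mean. The table gives the rate exponents on $\mathcal F_d(1,2)$. Its first row is justified in §6.1.

| | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| Any linear smoother, at best | 1/4 | 1/5 | 1/6 | 1/12 |
| Data seeds | 2/7 | 1/4 | 1/5 | 1/11 |
| Free seeds (minimax) | 2/7 | 1/4 | 2/9 | 2/15 |

## 1.5 Outline

Chapter 2 reviews earlier work. Chapter 3 constructs the partition, and Chapter 4 proves the resolution limit. Chapter 5 derives Theorems 1 and 2. Chapter 6 discusses comparisons, an extension and limitations.

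# Chapter 2. Literature

## 2.1 Theoretical Results

Davydov [7] and Davydov, Kozynenko and Skorokhodov [8] showed that piecewise constants on $k$ arbitrary convex cells approximate twice differentiable functions to order $k^{-2/(d+1)}$. This order cannot be improved in general [7]. Their partitions slice small cubes independently of one another, a freedom that Voronoi partitions lack. This is the closest antecedent of Chapter 3.

Plates with thickness equal to squared radius underlie curvelets [3]. Regularity along a flow underlies bandelets [18], and smoothness measured by varying ellipsoids is studied in [6]. The classes of §1.3 are in this tradition.

Making a planar Voronoi diagram contain prescribed segments is studied by Salzberg, Delcher, Heath and Kasif [22] and by Bishop [2]. Bishop saves points by bending propagation paths until they collide, which is close in spirit to the merging used here.

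## 2.2 Related Bayesian Work

Coram and Lalley [5] removed the tail condition from the one-dimensional consistency theorem of [4], for $f_0\not\equiv1/2$. Voronoi priors also appear in Green [12] and in Denison, Holmes, Mallick and Smith [9]. Pope et al. [20] argue by example that centering cells on data points is restrictive.

For Bayesian trees, Ročková and van der Pas [21] obtain near-minimax rates for Hölder smoothness at most one. Jeong and Ročková [16] allow anisotropy along the coordinate axes, varying from box to box. Heo and Jeong [15] give each tree its own rotation and prove a lower bound for axis-aligned trees. Linero and Yang [19] reach higher smoothness by giving up piecewise constant functions.

## 2.3 Other Approaches

Rates for nearest-prototype rules are given by Györfi and Weiss [14] and by Bettinger, Portier and Saumard [1]. Their seeds are placed without reference to the labels, and the rates are isotropic.

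## 2.4 The Contributions of this Paper

Theorems 3 and 4 below, and the rates that follow from them, appear to be new. The passage from an approximation to a posterior rate in §5.1 is the standard prior-mass and entropy argument of Ghosal, Ghosh and van der Vaart [11]. It is written out because $\pi^*$ depends on the covariates.

# Chapter 3. Constructing the Partition

## 3.1 Setup

In this chapter $v$ is a contour field on $\mathbb R^s$, and $\Omega$ is a closed cube with side between $1$ and $2\sqrt d+4$. Fix $0<\delta\le1/2$ and $\delta\le h\le\delta^{1/\beta}$, so that $h^2\le\delta$. Put
$$\Lambda(x,y)=1+\frac{|v(x)\cdot(y-x)|}{\delta}+\frac{|y-x|^2}{h^2}.$$
Since $t^\beta\le1+t^2$ and $1-1/\beta\le1/2$, condition (1.1) gives
$$\Delta(x,y)\le\delta\,\Lambda(x,y),\qquad|v(y)-v(x)|\le L\frac{\delta}{h}\Lambda(x,y)^{1/2}.\tag{3.1}$$

Let $r(x)$ be the distance from $x\in\Omega$ to $\partial\Omega$. Define the *local scales*
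$$m=|v|+\frac\delta h,\qquad a=\frac\delta m,\qquad\ell=\min\Big\{\frac{h^2}a,\ \max(a,r)\Big\},\qquad b=\sqrt{a\ell},\qquad\theta=\frac ab=\frac b\ell .$$
A cell will have thickness $O(a)$ and radius $O(b)$. A string may be tilted by an angle $O(\theta)$, and so can move sideways by $b$ over a length $\ell$. Note that $\delta/2\le a\le b\le h$ and $b\le\ell\le2$.

Let $\nu=v/|v|$, with any unit value where $v=0$. Put $\gamma=(1000L)^{-2}$. "Comparable" means equal up to constant factors.

**Lemma 1.** If $y,z\in\Omega$ and $|y-z|\le\gamma\ell(z)$, then
$$|v(y)-v(z)|\le L\delta/h+m(z)/500,\tag{3.2}$$
and the local scales at $y$ and $z$ are comparable.

*Proof.* We have $|v(z)|/\delta\le1/a(z)$ and $|y-z|\le\gamma h^2/a(z)$. Hence $\Lambda(z,y)\le1+2\gamma h^2/a(z)^2$, and (3.1) gives (3.2). Since $\delta/h\le\min\{m(y),m(z)\}$, the two values of $m$ are comparable, and so are those of $a$. Finally, $|r(y)-r(z)|\le\gamma\max\{a(z),r(z)\}$, so the values of $\max(a,r)$ are comparable. ∎

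The next lemma says that a nearby seed cuts a cell off in its direction.

**Lemma 2.** Let $a\ge\delta/2$ and $\theta\le1$. Suppose $q-p=te+w$, where $|e|=1$, $a/2\le t\le2a$ and $|w|\le Ca\theta$. If $|x-p|^2\le|x-q|^2+\delta^2$, then
$$e\cdot(x-p)\le C'(a+\theta|x-p|).$$

*Proof.* The hypothesis reads $2(x-p)\cdot(te+w)\le|q-p|^2+\delta^2$. Divide by $2t$. ∎

## 3.2 Strings of Seeds

Put $R_z=\gamma\ell(z)/100$. By the Vitali covering lemma there is a finite set $Z\subset\Omega$ such that the balls $B(z,R_z)$, $z\in Z$, cover $\Omega$ and the balls $B(z,R_z/5)$ are disjoint.

Call $z$ *thin* if $\ell(z)\ge Na(z)$, and *round* otherwise. Here $N\ge(500L)^2$ is a large constant, to be fixed in Lemma 4. No other constant in this section depends on $N$.

For the rest of this section fix a thin $z$, and write $m,a,\ell,b,\theta,R$ for the values at $z$. Take $N$ large enough that $a\le R/10$. Since $\ell>a$ forces $r(z)\ge\ell$, the ball $U_z=B(z,100R)$ lies in $\Omega$. Also $\delta/h\le m\theta\le m/\sqrt N$. By (3.2), therefore, $m/2\le|v|\le2m$ and $|\nu-\nu(z)|\le1/20$ on $U_z$. Now (3.1) yields
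$$|\nu(y)-\nu(x)|\le C\theta\Big(1+\frac{|\nu(x)\cdot(y-x)|}a+\frac{|y-x|}b\Big),\qquad x,y\in U_z.\tag{3.3}$$

For $p,q\in U_z$, call $q$ a *successor* of $p$, and $p$ a *predecessor* of $q$, if
$$|q-p|\le2a\qquad\text{and}\qquad q-p=a\nu(p)+O(a\theta).\tag{3.4}$$
By (3.3), the first condition implies $\nu(q)=\nu(p)+O(\theta)$. So $\nu$ may be evaluated at either point in (3.4).

The *string* through $x_0\in B(z,3R)$ consists of the points $x_j$, $|j|\le\lceil20R/a\rceil$, defined by
$$x_{j+1}=x_j+a\nu(x_j),\qquad x_{-j-1}=x_{-j}-a\nu(x_{-j})\qquad(j\ge0).$$
It lies in $U_z$, and consecutive points satisfy (3.4). The coordinate $\nu(z)\cdot x_j$ increases by between $0.95a$ and $a$ at each step, so both ends are at least $19R$ from $x_0$.

Let $\Gamma$ be a string and $y\in B(z,3R)$. Let $p$ be a point of $\Gamma$ nearest to $y$, and put $\rho=|y-p|$. Then $\rho\le6R$, while the ends are at least $13R$ from $y$. So $p$ has neighbors $p^+$ and $p^-$ in $\Gamma$. Lemma 2, applied to both, gives $|\nu(p)\cdot(y-p)|\le C(a+\theta\rho)$. Inserting this in (3.3) and using (3.4),
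$$\big|p^\pm-p\mp a\nu(y)\big|\le Ca\theta(1+\rho/b)=C\frac a\ell(b+\rho).\tag{3.5}$$

Let $H$ be the hyperplane through $z$ orthogonal to $\nu(z)$. Choose a $b$-net of $H\cap B(z,3R)$ with at most $C(\ell/b)^{s-1}$ points. The strings through these points are the *strings of $z$*.

**Lemma 3.** Every $x\in B(z,R)$ is within $C_1b$ of a string of $z$.

*Proof.* Follow the string through $x$ toward $H$. In at most $2R/a$ steps, and so without leaving $B(z,3R)$, it comes within $a$ of $H$. It is then within $2b$ of some string $\Gamma$ of $z$.

Now retrace these steps. Each has the form $y\mapsto\tilde y=y\pm a\nu(y)+O(a\theta)$. With $p$ and $\rho$ as in (3.5),
$$\operatorname{dist}(\tilde y,\Gamma)\le|\tilde y-p^\pm|\le\rho+C\frac a\ell(b+\rho).$$
So $b+\operatorname{dist}(\cdot,\Gamma)$ grows by a factor at most $1+Ca/\ell$ per step. There are fewer than $\ell/a$ steps. ∎

**Lemma 4 (merging).** Let $x\in B(z,R)$. There is a sequence $x=y_0,\dots,y_J$ in $B(z,3R)$, with $J\le\lceil R/a\rceil$, in which each point is a successor of the one before, and $y_J$ lies on a string of $z$ without being one of its ends. The same holds with predecessors in place of successors.

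*Proof.* Let $\Gamma$ be the string given by Lemma 3, and put $\eta=C_1ab/R=(100C_1/\gamma)a\theta$. Since $\theta\le N^{-1/2}$, we can now fix $N$ so that $\eta\le a/2$.

Given $y_i\in B(z,3R)$, let $p_i$ be a nearest point of $\Gamma$ and $\rho_i=|y_i-p_i|$. Stop if $\rho_i=0$. Otherwise set
$$y_{i+1}=p_i^++(1-\eta/\rho_i)_+\,(y_i-p_i).$$
This copies the step of $\Gamma$ and adds a correction of length at most $\eta$ toward $\Gamma$.

We have $\rho_{i+1}\le(\rho_i-\eta)_+$ and $\rho_0\le C_1b$, so the sequence stops within $\lceil R/a\rceil$ steps. Each step has length at most $3a/2$. The total length is thus below $2R$, and by induction the sequence stays in $B(z,3R)$. In particular $y_J$ is not an end of $\Gamma$. Since $\rho_i\le C_1b$ and $\eta=O(a\theta)$, (3.5) shows that each step satisfies (3.4). For predecessors, use $p_i^-$. ∎

## 3.3 The Partition

**Theorem 3.** There are a constant $\epsilon>0$, a finite set $S\subset\Omega$, and sets $A_p\subset\Omega$ with $p\in A_p$ for $p\in S$, with the following properties.

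(a) $\#S\le C\big(\delta^{-1}h^{1-s}+\delta^{1-s}\log(1/\delta)\big)$. At most $C\delta^{-1}h^{1-s}$ seeds have $r(p)\ge1$.

(b) Each $A_p$ has volume at least $c\,\delta^{2s-1}h^{1-s}$.

(c) Move each seed $q$ to an arbitrary point $q'\in A_q$. If $x\in\Omega$ and $p\in S$ satisfy
$$|x-p'|^2\le\min_{q\in S}|x-q'|^2+\epsilon^2\delta^2,$$
then $\Delta(x,p)\le C\delta$.

*Proof.* Put into $S$ every round $z\in Z$ and all the strings of every thin $z\in Z$. For each end $x$ of these strings, choose $z_1\in Z$ with $x\in B(z_1,R_{z_1})$. If $z_1$ is thin, add the sequence that Lemma 4 provides at $z_1$, using successors at a forward end and predecessors at a backward end.

These sequences create no new ends. Hence every seed $p$ is of one of two kinds:

- it has both a successor and a predecessor in $S$; or
- it lies in $B(z,R_z)$ for a round $z$, and then $b(p)\le Ca(p)$ by Lemma 1.

*Part (a).* Charge a round $z$ with itself. Charge a thin $z$ with its strings and the sequences attached to their ends. By Lemma 1 the scales at $z$, $x$ and $z_1$ above are comparable. So in either case the number of seeds charged to $z$ is at most
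$$C(\ell/b)^{s-1}\,\ell/a=C\ell^sa^{-1}b^{1-s},$$
with scales taken at $z$. The disjoint sets $\Omega\cap B(z,R_z/5)$ have volume at least $c\,\ell(z)^s$. Using Lemma 1 on these sets, together with $a\ge\delta/2$ and $b^2=\min\{h^2,a\max(a,r)\}$, we get
$$\#S\le C\delta^{-1}h^{1-s}+C\delta^{-(s+1)/2}\int_\Omega\max\{\delta,r(x)\}^{(1-s)/2}\,dx .$$
For $s\le2$ the second term is at most $C\delta^{-(s+1)/2}\le C\delta^{-1}h^{1-s}$. For $s\ge3$ it is at most $C\delta^{1-s}\log(1/\delta)$.

A seed charged to a thin $z$ lies within $C\ell(z)\le Cr(z)$ of $z$. So seeds with $r\ge1$ are charged only to points with $r(z)\ge c$. At such points $b(z)\ge ch$, because $h^2\le\delta$. This gives the second count.

*Part (b).* For a small constant $\epsilon$, set
$$A_p=\Omega\cap\{p+t\nu(p)+w:\ |t|\le\epsilon a(p),\ |w|\le\epsilon a(p)\theta(p)\}.$$
If $\ell(p)>a(p)$, then $r(p)>a(p)$ and intersecting with $\Omega$ removes nothing. Otherwise $\theta(p)=1$, and $A_p$ contains $\Omega\cap B(p,\epsilon a(p))$. In both cases the volume is at least
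$$c\,a^s\theta^{s-1}=c\,a^{2s-1}b^{1-s}\ge c\,\delta^{2s-1}h^{1-s}.$$

*Part (c).* Choose $z\in Z$ with $x\in B(z,R_z)$, and let $q$ be a point of $S$ nearest to $x$. Some seed lies in $B(z,3R_z)$, so $|x-q|\le4R_z$. Also $|x-q|\le Cb(z)$. This is Lemma 3 if $z$ is thin, and follows from $R_z\le\sqrt N\,b(z)$ if $z$ is round.

The hypothesis gives
$$|x-p'|\le|x-q|+2\epsilon a(q)+\epsilon\delta ,$$
and $a(q)$ is comparable to $a(z)$. For small $\epsilon$ this puts $p'$ in $B(z,7R_z)$. Moreover $|p'-p|\le2\epsilon a(p)\le\gamma\ell(p)$. Two applications of Lemma 1 show that the scales at $p$ and $z$ are comparable. Hence
$$|x-p|\le Cb(p)\le Ch.\tag{3.6}$$

We claim that $|\nu(p)\cdot(x-p)|\le Ca(p)$. For a seed of the second kind this follows from (3.6). For a seed of the first kind, let $q_1$ be a successor, and let $a,\theta$ be the scales appearing in (3.4). They are comparable to those at $p$ and at $q_1$. Since $\nu(q_1)=\nu(p)+O(\theta)$, for small $\epsilon$ we have
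$$q_1'-p'=t\nu(p)+O(a\theta),\qquad a/2\le t\le2a .$$
Lemma 2 and (3.6) give $\nu(p)\cdot(x-p')\le Ca(p)$. The predecessor gives the matching lower bound. As $|p'-p|\le2\epsilon a(p)$, the claim follows.

Thus $|v(p)\cdot(x-p)|\le Cm(p)a(p)=C\delta$, and $\Lambda(p,x)\le C$. By (3.1), $|v(x)-v(p)|\le C\delta/h$. Together with (3.6) this gives $\Lambda(x,p)\le C$, and so $\Delta(x,p)\le C\delta$. ∎

**Remark.** Let $u\in C^2(Q)$, extended to a compactly supported $C^2$ function on $\mathbb R^d$. Take $v$ proportional to $\nabla u$, $\beta=2$, $h=\sqrt\delta$ and $\Omega=[-2,3]^d$, and keep the seeds with $r\ge1$. Nearest-neighbor interpolation at these $k$ nodes has uniform error $O(k^{-2/(d+1)})$ on $Q$. So Voronoi partitions attain the optimal order of [7] for arbitrary convex partitions.

# Chapter 4. Seeds Chosen from the Data

Thin cells need accurately aligned seeds, and a random sample contains few accurate alignments. The first lemma makes the former statement precise, and the second the latter. The polar-body argument is of the kind used for Aleksandrov's estimate in Monge–Ampère theory.

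**Lemma 5.** Let $S\subset Q$ have at most $k$ points, let $e$ be a coordinate vector, and let $t,\eta\in(0,1)$. Consider the points $x$ with $[x,x+te]\subset Q$. Except for a set of such $x$ of volume at most $\eta$, the seeds of all cells met by $[x,x+te]$ lie in an ellipsoid of volume at most $C(d,\eta)\,k\,t^{2d}$.

*Proof.* If $p$ is a nearest seed to $x$ and $q$ is a nearest seed to $y$, adding the two defining inequalities gives
$$(q-p)\cdot(y-x)\ge0.\tag{4.1}$$
Write $p(x)$ for the seed of the cell containing $x$. We discard three sets, each of volume at most $\eta/3$.

First, by (4.1), $e\cdot p(x)$ is nondecreasing along lines parallel to $e$, and it lies in $[0,1]$. Hence $\int e\cdot(p(x+te)-p(x))\,dx\le t$. Discard the points where the integrand exceeds $3t/\eta$.

Second, discard the cells whose volume in $Q$ is below $\eta/(3k)$.

Third, let $V$ be the closure of a remaining cell, intersected with $Q$. By John's theorem, $V$ contains an ellipsoid $x_V+\mathcal E$ with $\mathcal E=-\mathcal E$ and $\operatorname{vol}\mathcal E\ge d^{-d}\operatorname{vol}V$. Put $\lambda=\eta/(3d)$, and discard the part of $V$ outside $(1-\lambda)V+\lambda x_V$.

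Let $x\in V$ be a point that remains, with seed $p$. By convexity $x+\lambda\mathcal E\subset V$. Let $q=p(x+t_1e)$ with $0\le t_1\le t$, and let $w\in\lambda\mathcal E$. Applying (4.1) to $x+w$ and $x+t_1e$ gives
$$(q-p)\cdot w\le t_1\,e\cdot(q-p)\le3t^2/\eta .$$
So $q-p$ lies in $3t^2/(\eta\lambda)$ times the polar ellipsoid $\mathcal E^\circ$. The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $d$, so $\operatorname{vol}\mathcal E^\circ\le Ck/\eta$. ∎

**Lemma 6.** With probability tending to one, no convex set of volume at most $1/n$ contains more than $\log n$ covariates.

*Proof.* Suppose one does. Among its covariates choose $d+1$ spanning a simplex of largest volume, which is almost surely positive. By maximality, the others have barycentric coordinates in $[-1,1]$. So at least $j=\lfloor\log n\rfloor-d$ further covariates lie in a region of volume at most $2^dd!/n$ that is determined by the chosen $d+1$. A union bound gives probability at most $n^{d+1}C^j/j!$, which tends to zero. ∎

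Let $\psi(t)=\operatorname{dist}(t,2\mathbb Z)$ be the triangle wave.

**Theorem 4 (resolution limit).** Put $\tau=(nk)^{-1/(2d)}/\log n$. On the event of Lemma 6, the following hold for every $k\le n$ and every real function $f$ that is constant on the Voronoi cells of at most $k$ of the covariates.

(a) $\|f-f_0\|\ge c(f_0)\,\tau$ for each nonconstant $f_0\in C^1(Q)$.

(b) $\|f-\psi(x_1/\tau)\|\ge c$.

*Proof.* For (a), choose a coordinate vector $e$, a cube $Q'$ and $t_0>0$ such that $Q'+[0,t_0]e$ lies in $Q$ and $|\partial_ef_0|$ is bounded away from zero there. For (b), take $f_0=\psi(x_1/\tau)$, $e=e_1$, $Q'=[0,1/2]^d$ and $t_0=1/2$.

Apply Lemma 5 with $\eta=\frac12\operatorname{vol}Q'$ and $t=c_1(nk)^{-1/(2d)}$. Choose $c_1\le t_0$ so small that the ellipsoids have volume at most $1/n$. By Lemma 6, for at least half of the points $x\in Q'$ the segment $[x,x+te]$ meets at most $\log n$ cells.

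Each cell meets the segment in an interval. So intervals of length at least $t/(2\log n)=c_1\tau/2$ cover at least half of it. On such an interval $f$ is constant, while the variance of $f_0$ is at least $c\tau^2$ in case (a) and at least $c$ in case (b). The result follows from
$$\|f-f_0\|^2\ge\int_{Q'}\frac1t\int_0^t(f-f_0)^2(x+t_1e)\,dt_1\,dx .\qquad∎$$

**Remark.** The theorem holds simultaneously for all subsets. It therefore applies to every rule for selecting prototypes from the sample, including one that knows $f_0$.

# Chapter 5. Rates of Convergence

## 5.1 Notation and the Basic Theorem

Write $\|\cdot\|_n$ for the empirical $L^2$ norm and $\mu$ for the law of $X_1$. We use the following result [13, Theorem 11.2]. For a class $\mathcal H$ of functions bounded by one in absolute value,
$$\mathbb P\big(\exists u\in\mathcal H:\ \|u\|_{L^2(\mu)}>2\|u\|_n+t\big)\le3\,\mathbb E\,\mathcal N(\sqrt2\,t/24)\;e^{-nt^2/288},\tag{5.1}$$
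where $\mathcal N$ is the covering number of $\mathcal H$ in the empirical $L^2$ norm of $2n$ independent covariates.

**Theorem 5.** Let $\Pi$ be either prior, and let $f_0$ take values in $[1/L,1-1/L]$. Let $\log n\le T\le n$, and let $W:Q\to[0,1]$ be nonrandom with $n\|W\|^2\le T$. Suppose that, with probability at least $1-1/n$ over the covariates, the set
$$G=\Big\{f:\ |f-f_0|\le W+\tfrac1n\ \text{ and }\ \tfrac1{2L}\le f\le1-\tfrac1{2L}\ \text{ on }Q\Big\}$$
has $\Pi(G)\ge e^{-T}$. Then
$$\mathbb E\,\Pi\big(K>CT\ \text{ or }\ \|f-f_0\|^2>CT\log n/n\mid\text{data}\big)\le C/n .$$

*Proof.* Since $\mathbb E\exp\sum_iW(X_i)^2\le e^{2LT}$, we have $n\|W\|_n^2\le CT$ except with probability $e^{-T}$. Condition on covariates for which this bound and $\Pi(G)\ge e^{-T}$ both hold. The prior is then fixed. Let $\mathcal L(f)$ be the likelihood ratio of $f$ to $f_0$.

*The denominator.* For $f\in G$,
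$$\mathbb E\,\mathcal L(f)^{-1}=\prod_i\Big(1+\frac{(f-f_0)^2}{f(1-f)}(X_i)\Big)\le e^{CT}.$$
By the Jensen and Markov inequalities, $\int\mathcal L\,d\Pi\ge e^{-C_2T}$ except with probability $e^{-T}$.

*Large partitions.* We have $\mathbb E\int_{K>k}\mathcal L\,d\Pi=\Pi(K>k)\le Ce^{-k/C_0}$. So for $k=\lceil C_0(C_2+1)T\rceil$, the expected posterior mass of $\{K>k\}$ is at most $Ce^{-T}$.

*Small partitions.* The allocation of at most $2n$ given points to seeds $p_1,\dots,p_k$ is determined by the signs of at most $nk^2$ linear forms in the $k(d+1)$ variables $(p_j,|p_j|^2)$. There are at most $(2nk^2+1)^{k(d+1)}$ sign patterns. Round the heights down to multiples of $1/n$. This gives at most $e^{CT\log n}$ functions $\bar f$ such that every $f$ with $K\le k$ satisfies $\bar f\le f\le\bar f+1/n$ at the given points, for some $\bar f$.

Take these points to be the covariates. Let $\bar{\mathcal L}(\bar f)$ be the likelihood ratio computed with weight $\bar f+1/n$ for a one and $1-\bar f$ for a zero, so that $\mathcal L(f)\le\bar{\mathcal L}(\bar f)$. The identity $2\sqrt{xy}=x+y-(\sqrt x-\sqrt y)^2$ gives
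$$\mathbb E\,\bar{\mathcal L}(\bar f)^{1/2}\le\exp\big(\tfrac12-\tfrac n8\|\bar f-f_0\|_n^2\big).$$
By Markov's inequality and a union bound, except with probability $e^{-T}$,
$$\mathcal L(f)\le\exp\big(CT\log n-\tfrac n4\|\bar f-f_0\|_n^2\big)\qquad\text{for all }f\text{ with }K\le k .$$
For large $C_3$, comparison with the denominator shows that those $f$ with $K\le k$ and $n\|f-f_0\|_n^2>C_3T\log n$ have posterior mass at most $e^{-T}$.

Finally, remove the conditioning. Apply (5.1) to $\{f-f_0:K\le k\}$, with the same covering bound and with $t^2$ a large multiple of $T\log n/n$. Each exceptional probability is at most $C/n$. ∎

## 5.2 Free Seeds

*Proof of the upper bound in Theorem 1.* Apply Theorem 3 with
$$\delta=n^{-1/(2\alpha+D_s)},\qquad h=\delta^{1/\beta},\qquad\Omega=[-\sqrt d-2,\sqrt d+2]^s,$$
leaving the seeds unmoved. Let $p_1,\dots,p_k$ be the seeds of norm at most $\sqrt d+1$. By part (a), $k\le C\delta^{-D_s}=Cn\delta^{2\alpha}$. For $x\in Q$, part (c) shows that a nearest seed to $Px$ is within distance one of it, and so is among the $p_j$.

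Suppose the prior draws $K=k$, puts its $j$th seed within $c\delta^2$ of $P^\top p_j$, and puts its $j$th height within $1/n$ of $g(p_j)$, for every $j$. This event has probability at least $\kappa(k)(c\delta^{2d}/n)^k\ge e^{-Ck\log n}$.

We have $|x-P^\top p_j|^2=|Px-p_j|^2+|x|^2-|Px|^2$. So if $c$ is small and $x\in Q$ falls in cell $j$, then
$$|Px-p_j|^2\le\min_{q\in S}|Px-q|^2+\epsilon^2\delta^2 .$$
Part (c) gives $|f-f_0|\le W_{C\delta}+1/n$ on $Q$. Now apply Theorem 5 with $W=W_{C\delta}$ and $T=Cn\delta^{2\alpha}\log n$. ∎

*Proof of the lower bound in Theorem 1.* The idea is to bend different contours independently. Use the first $s$ coordinates, written $x=(x_1,x')$. Put
$$\delta=1/\lceil n^{1/(2\alpha+D_s)}\rceil,\qquad h=1/\lfloor\delta^{-1/\beta}\rfloor .$$
Divide $[0,1]^s$ into $J=\delta^{-1}h^{1-s}$ boxes of shape $\delta\times h\times\dots\times h$. Then $J$ is comparable to $n\delta^{2\alpha}$.

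Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^s$, with $|\partial_1\chi|\le1/2$. Let $\chi_j$ be its affine copy on box $j$. For $\omega\in\{0,1\}^J$ and small constants $c_1,c_2$, set
$$u=x_1+c_1\delta\sum_j\omega_j\chi_j,\qquad g_\omega=\tfrac12+c_2\delta^\alpha\psi(u/\delta),\qquad v=\frac{\nabla u}{2\,\partial_1u}.$$

We check that $g_\omega$ belongs to the class. The first component of $v$ is $1/2$ and the others are $O(c_1\delta/h)$, so $|v|\le1$. With $\sigma=|y_1-x_1|/\delta+|y'-x'|/h$,
$$|v(y)-v(x)|\le Cc_1\frac\delta h\min(1,\sigma),\qquad|u(y)-u(x)|\le3\Delta(x,y)+C\delta\sigma^2 .$$
Suppose $\Delta=\Delta(x,y)\le\delta$. Then $|y'-x'|/h\le(\Delta/\delta)^{1/\beta}$ and $|y_1-x_1|\le2\Delta+C(\delta/h)|y'-x'|$. Hence $\sigma\le C(\Delta/\delta)^{1/2}$. It follows that, for all $x,y$,
$$|v(y)-v(x)|\le Cc_1\delta^{1-1/\beta}\min(1,\Delta/\delta)^{1/2}\le Cc_1\Delta^{1-1/\beta},$$
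$$|g_\omega(y)-g_\omega(x)|\le Cc_2\delta^\alpha\min(1,\Delta/\delta)\le Cc_2\Delta^\alpha .$$
So $g_\omega\in\mathcal F_s(\alpha,\beta)$ when $c_1,c_2$ are small.

The function $u$ increases in $x_1$ and equals $x_1$ when $x_1\in\delta\mathbb Z$. Thus $u/\delta$ and $x_1/\delta$ lie in the same linear piece of $\psi$. Changing $\omega_j$ therefore changes $g_\omega$ by exactly $\pm c_1c_2\delta^\alpha\chi_j$, whose squared norm is a constant times $\delta^{2\alpha}/J$. For small $c_2$, the two laws of the sample have Kullback–Leibler divergence at most $1/2$, and so total variation distance at most $1/2$.

By Assouad's lemma [23, Theorem 2.12], any estimate of $\omega$ has expected Hamming error at least $J/4$ at some $\omega$. Its error is then at least $J/8$ with probability at least $1/8$. Apply this to the index of the $g_\omega$ nearest to $\tilde f$. On that event $\|\tilde f-g_\omega\|\ge c\delta^\alpha$. ∎

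## 5.3 Data Seeds

*Proof of Theorem 2(a).* When $s=d$ the matrix $P$ can be absorbed into $g$ and $v$. Apply Theorem 3 with $\Omega=Q$ and
$$\delta=(C_*\log n/n)^{1/(2\alpha+D^*)},\qquad h=\delta^{(D^*-1)/(d-1)},$$
where $C_*$ is a large constant. Since $D_d\le D^*\le d$, we have $\delta\le h\le\delta^{1/\beta}$. Since $D^*\ge d-\alpha\ge d-1$,
$$\#S\le C\delta^{-D^*}\log n\le Cn\delta^{2\alpha},\qquad\operatorname{vol}A_p\ge c\,\delta^{2d-D^*}\ge c\,\delta^{2\alpha+D^*}=\frac{cC_*\log n}{n}.$$
For large $C_*$, with probability at least $1-1/n$ every $A_p$ contains a covariate $p'$.

Let $k\le\#S$ be the number of distinct covariates so chosen, and attach to each of them one seed $p$ that chose it. With probability at least $\kappa(k)n^{-2k}$, the prior selects exactly this subset and gives each $p'$ a height within $1/n$ of $f_0(p)$. By Theorem 3(c), such an $f$ satisfies $|f-f_0|\le W_{C\delta}+1/n$.

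Theorem 5 applies with $T=Cn\delta^{2\alpha}\log n$. Outside a set of expected posterior mass $C/n$,
$$\|f-f_0\|\le C\delta^\alpha\log n\le\varepsilon_n(D^*)\log^2n,\qquad K\le k_n:=\lceil Cn\delta^{2\alpha}\log n\rceil.\qquad∎\tag{5.2}$$

*Proof of Theorem 2(b) and (c).* If $D^*=D_d$, part (b) is the lower bound of Theorem 1, applied to a draw from the posterior.

Suppose $D^*=d-\alpha$. Then $n\delta^{\alpha+d}=C_*\log n$, so $nk_n\le C\delta^{-2d}\log^3n$. As $d\ge2$,
$$\tau:=\frac{(nk_n)^{-1/(2d)}}{\log n}\ge c\,n^{-1/(\alpha+d)}(\log n)^{-7/4}.$$
The function $f_0=\frac12+\frac14\tau^\alpha\psi(x_1/\tau)$ lies in $\mathcal F_d(\alpha,\beta)$, with $v\equiv e_1$. By Theorem 4(b), with probability tending to one every $f$ with $K\le k_n$ has $\|f-f_0\|\ge c\tau^\alpha$. This exceeds $\varepsilon_n(D^*)/\log^2n$ for large $n$. Together with (5.2), it proves (b).

For (c), extend $f_0$ to a compactly supported $C^2$ function $u$, and let $\varphi$ be truncation to the range of $f_0$. This shows that $f_0\in\mathcal F_d(1,2)$ for some $L$. For $d\ge3$ we have $D^*=d-1$. The upper bound is then part (a). The lower bound follows from (5.2) and Theorem 4(a), with the same $\tau$. ∎

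# Chapter 6. Discussion and Extensions

## 6.1 Comparison with Ordinary Smoothers

Consider an estimator $w_0+\sum_iw_iY_i$, where the functions $w_i$ depend only on the covariates. Kernel, spline and nearest-neighbor estimates have this form when their tuning does not use the labels. A standard averaging argument shows that none of them improves on $\varepsilon_n(d)$ over $\mathcal F_d(\alpha,\beta)$.

Let $\phi_j(x)=\sqrt2\cos(2\pi j\cdot x)$ for $j\in\{1,\dots,M\}^d$, and put $t=cM^{-\alpha}$. The functions $\frac12\pm t\phi_j$ lie in the class, with constant contour fields. Condition on the covariates, and put $\lambda_j=\sum_i\langle w_i,\phi_j\rangle\phi_j(X_i)$.

Averaged over the sign, the squared bias is at least $t^2(1-\lambda_j)^2$. By the Bessel and Cauchy–Schwarz inequalities, the variance is at least $c\sum_{i\ge1}\|w_i\|^2\ge c\sum_j\lambda_j^2/n$. Averaging over $j$ gives mean squared error at least $c\min\{t^2,M^d/n\}$. Take $M$ of order $n^{1/(2\alpha+d)}$.

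For $\beta>1$ we have $D_d\le D^*<d$. So in worst-case risk over the class, both Voronoi posterior means beat every such smoother by a power of $n$.

## 6.2 A Sharp Boundary

Suppose $f_0$ takes two values in $(0,1)$, one on each side of a closed $C^2$ hypersurface $\Sigma$ in the interior of $Q$. Then both priors contract at rate $n^{-1/(d+1)}\log n$. This is the classical minimax exponent for such a boundary [17]. Here the seeds can stand far from the boundary, as in Dudley's approximation of convex bodies [10]. Constants in this section depend on $f_0$.

Let $\nu$ be the unit normal and $R$ a small constant. For each $z$ in an $h$-net of $\Sigma$ with $O(h^{1-d})$ points, put one seed in each of the two sets
$$\{y\pm t\nu(y):\ y\in\Sigma,\ |y-z|\le h,\ R\le t\le R+h^2\}.$$
These sets have volume at least $ch^{d+1}$.

Let $x\in Q$ be at distance $\rho$ from $\Sigma$. Every seed on the opposite side is at least $R+\rho$ away. Relative to the point of $\Sigma$ nearest to $x$, some seed on the same side has normal offset $R+O(h^2)$ and tangential offset $O(h)$. Its squared distance from $x$ is at most $(R-\rho)^2+Ch^2$. So $x$ is assigned to its own side whenever $\rho>C'h^2$.

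Now take $h^{d+1}=C_*\log n/n$ and bound the prior mass as in Chapter 5. Theorem 5 applies with $W=\mathbf 1\{\rho\le C'h^2\}$ and $T=Cnh^2$, and gives the stated rate.

## 6.3 Conclusions

Free seeds deliver the gains from smooth level sets and from irrelevant covariates anticipated in [4, §1.4]. Restricting the seeds to the data costs nothing in the exponent on $\mathcal F_d(1,2)$ when $d\le3$, but it can cost a great deal in higher dimensions. At a nonconstant linear function of ten covariates, $\pi$ attains $n^{-1/3}$ while $\pi^*$ has rate exactly $n^{-1/11}$, both up to logarithms.

The results have several limits.

- The lower bounds specific to $\pi^*$ concern the posterior distribution. They do not exclude a faster rate for its mean.
- Minimaxity is asserted on the contour classes. On the smaller class of $C^2$ functions, local polynomial estimates attain the faster rate $n^{-2/(d+4)}$.
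- The logarithmic factors have not been optimized, and nothing is claimed about the mixing of any sampler.
- The weighted partitions of [4, Chapter 7] have curved faces. Whether they adapt beyond $\beta=2$ is left open.

# Bibliography

1. J. Bettinger, F. Portier and A. Saumard. On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132.
2. C. J. Bishop. Nonobtuse triangulations of PSLGs. *Discrete Comput. Geom.* 56 (2016).
3. E. J. Candès and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57 (2004).
4. M. A. Coram. *Nonparametric Bayesian Classification.* Ph.D. thesis, Stanford University, 2002. arXiv:math/0603228.
5. M. Coram and S. P. Lalley. Consistency of Bayes estimators of a binary regression function. *Ann. Statist.* 34 (2006).
6. W. Dahmen, S. Dekel and P. Petrushev. Two-level-split decomposition of anisotropic Besov spaces. *Constr. Approx.* 31 (2010).
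7. O. Davydov. Approximation by piecewise constants on convex partitions. *J. Approx. Theory* 164 (2012).
8. O. Davydov, O. Kozynenko and D. Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. *J. Complexity* 58 (2020). arXiv:1904.09005.
9. D. G. T. Denison, C. C. Holmes, B. K. Mallick and A. F. M. Smith. *Bayesian Methods for Nonlinear Classification and Regression.* Wiley, 2002.
10. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974).
11. S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28 (2000).
12. P. J. Green. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82 (1995).
13. L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
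14. L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.* 22 (2021).
15. J. Heo and S. Jeong. RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
16. S. Jeong and V. Ročková. The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. *J. Mach. Learn. Res.* 24 (2023).
17. A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction.* Springer, 1993.
18. E. Le Pennec and S. Mallat. Sparse geometric image representations with bandelets. *IEEE Trans. Image Process.* 14 (2005).
19. A. R. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B* 80 (2018).
20. C. A. Pope et al. Gaussian process modeling of heterogeneity and discontinuities using Voronoi tessellations. arXiv:1802.05530.
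21. V. Ročková and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48 (2020).
22. S. Salzberg, A. L. Delcher, D. Heath and S. Kasif. Best-case results for nearest-neighbor learning. *IEEE Trans. Pattern Anal. Mach. Intell.* 17 (1995).
23. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
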